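# Sharp Growth of Lipschitz Constants for Iterated Resolvents of Mixed Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

The resolvent of a mixed equilibrium problem in a real Hilbert space depends on a kernel $K$, assumed $\sigma$-strongly convex with $\nu$-Lipschitz derivative. We determine the worst-case Lipschitz constant of its $n$th iterate on a ball containing a solution. The best bound valid for all such kernels is $\frac{\nu}{\sigma}\big(\frac{\nu+\sigma}{2\sqrt{\nu\sigma}}\big)^{n-1}$. If $K''$ is $\alpha$-Hölder on bounded sets, the logarithm of the constant is $O(n^{1/(1+\alpha)})$. For convex minimization this improves to $O(n^{(1-\alpha)/(1+\alpha)})$ when $\alpha<1$, and to $O(\sqrt{\log n})$ when $\alpha=1$. Suitable kernels attain these orders, the last in $\ell^2$ and the others in the plane. In dimension at least two, every nonquadratic kernel has worst-case growth at least $e^{c\sqrt n}$ on some ball, and has a resolvent that is not uniformly Lipschitzian.

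## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. Given a lower semicontinuous convex function $\varphi:C\to\mathbb R$ and a bifunction $\Theta:C\times C\to\mathbb R$, the mixed equilibrium problem asks for $p\in C$ with
$$\Theta(p,z)+\varphi(z)-\varphi(p)\ge0,\qquad\forall z\in C.\tag{1}$$
We impose conditions (H1)–(H4) of [1]. Thus $\Theta$ vanishes on the diagonal, is monotone, is upper hemicontinuous in its first variable, and is convex and lower semicontinuous in its second.

A *kernel* is a differentiable $\sigma$-strongly convex function $K:H\to\mathbb R$ whose derivative is $\nu$-Lipschitz. It is *quadratic* if it is a polynomial of degree two. For $r>0$, the resolvent $S=S_r^{(\Theta,\varphi)}$ sends $x\in H$ to the point $y\in C$ with
$$\Theta(y,z)+\varphi(z)-\varphi(y)+\tfrac1r\langle K'(y)-K'(x),z-y\rangle\ge0,\qquad\forall z\in C.\tag{2}$$
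We consider only problems for which (2) is always solvable. Ceng and Yao [2] used this mapping to solve (1). It is a Bregman proximal step in the sense of [3–5].

Theorems 23 and 28 of [1] admit nonquadratic kernels, but add the hypothesis that $S$ is firmly nonexpansive. The same algorithms contain another mapping that is controlled only through its powers. Recall that $T$ is *uniformly Lipschitzian* if $\sup_n\operatorname{Lip}(T^n)<\infty$. It is *asymptotically $k$-strict pseudocontractive in the intermediate sense* [6] if, with $0\le k<1$ and $\gamma_n,c_n\to0$,
$$\|T^nx-T^ny\|^2\le(1+\gamma_n)\|x-y\|^2+k\|x-T^nx-(y-T^ny)\|^2+c_n .\tag{3}$$

This suggests a question. *Without the added hypothesis, does the resolvent still belong to one of these classes? If not, how fast can the Lipschitz constants of its powers grow?*

**Definition 1.** For a closed ball $B$ of positive radius, $L_n(K,B)$ is the supremum of $\operatorname{Lip}(S^n|_B)$ over all $r>0$ and all problems (1) with a solution in $B$. The same supremum restricted to $\Theta=0$ is $L_n^0(K,B)$.

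The standard one-step estimate gives $L_n\le(\nu/\sigma)^n$. Instability is also known for related dynamics. Ohta and Sturm [7] showed that contraction of gradient flows fails in non-Euclidean normed spaces, and Asi et al. [8] observed that a mirror descent step can expand distances. Chaos and volume expansion for learning in games appear in [9, 10]. The closest result we know is an example of exponential sensitivity for explicit mirror descent with a specially constructed kernel [11], which we quote from memory. We know of no earlier sharp rates, and of no growth bound from below that holds for every nonquadratic kernel.

Put $q=(\nu+\sigma)/(2\sqrt{\nu\sigma})$. We prove the following bounds and show that each is best possible in its class of kernels.

| Kernel | $L_n$ | $L_n^0$ |
|---|---|---|
| arbitrary | $(\nu/\sigma)q^{n-1}$ | $(\nu/\sigma)q^{n-1}$ |
| $K''$ is $\alpha$-Hölder, $0<\alpha<1$ | $\exp O(n^{1/(1+\alpha)})$ | $\exp O(n^{(1-\alpha)/(1+\alpha)})$ |
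| $K''$ is Lipschitz | $\exp O(\sqrt n)$ | $\exp O(\sqrt{\log n})$ |

Further smoothness does not help. If $\dim H\ge2$, then $\log L_n=o(\sqrt n)$ on all balls forces $K$ to be quadratic.

Three devices are adapted from elsewhere. Measuring errors in an approximate energy goes back to Colombini, De Giorgi and Spagnolo [12]. Prescribing finitely many iterates and then interpolating is the method of [13]. Turning a vector at small cost by many projections is classical; see [14].

## 2. Preliminaries

The mapping $\Gamma=(K')^{-1}$ is the gradient of the conjugate $K^*$. It is $\sigma^{-1}$-Lipschitz and $\nu^{-1}$-strongly monotone. Write
$$D(p,x)=K(p)-K(x)-\langle K'x,p-x\rangle .$$
Then $\frac\sigma2\|x-p\|^2\le D(p,x)\le\frac\nu2\|x-p\|^2$. For any sequence $\{x_j\}$ we put
$$\xi_j=K'x_j,\qquad w_j=\xi_{j-1}-\xi_j .$$
The three-point identity [4] reads
$$D(p,x_{j-1})-D(p,x_j)=D(x_j,x_{j-1})+\langle w_j,x_j-p\rangle .\tag{4}$$

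**Lemma 2** (Kantorovich inequality). *If $d=x-y$ and $\eta=K'x-K'y$, then $\|\eta\|\,\|d\|\le q\langle\eta,d\rangle$.*

This follows from the standard inequality $(\sigma+\nu)\langle\eta,d\rangle\ge\sigma\nu\|d\|^2+\|\eta\|^2$; see [15, Theorem 2.1.12].

**Lemma 3.** *For all $x,y\in H$,*
$$\langle K'Sx-K'Sy,\,Sx-Sy\rangle\le\langle K'x-K'y,\,Sx-Sy\rangle .\tag{5}$$
*If $p$ solves (1) and $x_j=S^jx_0$, then $D(p,x_j)$ is nonincreasing and*
$$\sigma\sum_{j\ge1}\|x_j-x_{j-1}\|^2\le2D(p,x_0).\tag{6}$$
*If also $\Theta=0$, then*
$$\sigma\sum_{j\ge1}j\,\|x_j-x_{j-1}\|^2\le3D(p,x_0).\tag{7}$$

*Proof.* Add two instances of (2) and use the monotonicity of $\Theta$. This gives (5), and shows that $S$ is single valued. Since $Sp=p$, we get $\langle w_j,x_j-p\rangle\ge0$. Thus (4) yields the monotonicity of $D(p,x_j)$ and (6).

Let $\Theta=0$ and $e_j=r(\varphi(x_j)-\varphi(p))\ge0$. Taking $z=p$ in (2) and using (4) gives $\sum_{j\ge1}e_j\le D(p,x_0)$. Taking $z=x_{j-1}$ gives $\sigma\|x_j-x_{j-1}\|^2\le e_{j-1}-e_j$ for $j\ge2$. Multiply by $j-1$, sum, and add (6). ∎

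In the rest of this section, $C$ is a finite-dimensional affine subspace, identified with a Euclidean space, and $K$ is replaced by its restriction to $C$. This does not change (2) for $x\in C$.

**Lemma 4.** *Let $\mathcal G$ be a bounded monotone set of pairs containing $(p,0)$. There is a problem with solution $p$ such that $S_1x=y$ whenever $(y,K'x-K'y)\in\mathcal G$. If $\mathcal G\subset\partial\varphi$ for a finite convex function $\varphi$, one can take $\Theta=0$.*

*Proof.* By the Debrunner–Flor theorem [16], a monotone set with bounded range has an everywhere defined maximal monotone extension $\mathcal M$. Such an operator is locally bounded and has closed graph. Hence
$$\Theta(x,z)=\max_{w\in\mathcal Mx}\langle w,z-x\rangle$$
satisfies (H1)–(H4). Take $\varphi=0$. The operator $K'+r\mathcal M$ is maximal and strongly monotone, so it is onto, and $K'x\in K'y+r\mathcal My$ implies (2). The last assertion is immediate. ∎

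**Definition 5.** Given points $x_0,\dots,x_n$ and $p$, put $(x_*,w_*)=(p,0)$. The points form a *chain anchored at $p$* if
$$\langle w_i-w_j,x_i-x_j\rangle>0\quad\text{for all distinct } i,j\in\{1,\dots,n,*\}.$$
The chain is *convex* if there are numbers $f_i$ with $f_i>f_j+\langle w_j,x_i-x_j\rangle$ for all such $i,j$.

Nonzero vectors $\eta_0,\dots,\eta_n$ are *admissible* if, for each $j\ge1$, either $\eta_j=\eta_{j-1}$, or $\Gamma$ is differentiable at $\xi_j$ and
$$\langle\eta_{j-1}-\eta_j,\ \Gamma'(\xi_j)\eta_j\rangle\ge0 .$$

Both kinds of chain persist under small perturbations of the points.

If $F$ is single valued and strictly monotone, $Fp=0$, $x_0\ne p$ and $w_j=Fx_j$, then the $x_j$ form a chain. Indeed, $x_j=p$ would force $x_{j-1}=p$. Thus $D(p,x_j)$ is positive and, by (4), strictly decreasing, so the points are distinct. If $F$ is the gradient of a strictly convex function, the chain is convex.

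**Lemma 6.** *Let $\{\eta_j\}$ be admissible for a chain, and let $0<\lambda<1$. Put*
$$y_j=\Gamma(\xi_j+t\lambda^j\eta_j),\qquad w_j'=K'y_{j-1}-K'y_j .$$
*For small $t>0$, the pairs $(p,0)$, $(x_j,w_j)$ and $(y_j,w'_j)$, $1\le j\le n$, form a strictly monotone set. For a convex chain, they lie in the subdifferential of a finite convex function. Consequently, if $p\in B$ and $x_0\in\operatorname{int}B$, then*
$$L_n(K,B)\ge\frac\sigma\nu\,\frac{\|\eta_n\|}{\|\eta_0\|}.\tag{8}$$
*For a convex chain, the same holds for $L_n^0$.*

*Proof.* The strict inequalities between pairs with different indices survive for small $t$. For equal indices,
$$w_j'-w_j=t\lambda^{j-1}(\eta_{j-1}-\lambda\eta_j).$$
If $\eta_j=\eta_{j-1}$, this is a positive multiple of $K'y_j-K'x_j$, so it pairs positively with $y_j-x_j$. Otherwise, as $t\to0$,
$$t^{-2}\langle w'_j-w_j,y_j-x_j\rangle\to\lambda^{2j-1}\langle\eta_{j-1}-\lambda\eta_j,\Gamma'(\xi_j)\eta_j\rangle>0 .$$

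For a convex chain, assign to $y_j$ the value $f_j+\frac12\langle w_j+w_j',y_j-x_j\rangle$. All subgradient inequalities then hold for small $t$, so the maximum of the $2n+1$ corresponding affine functions interpolates the data.

By Lemma 4, both sequences are orbits of one resolvent. Since $\Gamma$ changes distances by a factor in $[\nu^{-1},\sigma^{-1}]$, letting $\lambda\to1$ gives (8). ∎

**Lemma 7.** *Let $0<\omega\le1$, $g_+\ge e^\omega g_->0$ and $m=\lceil20/\omega\rceil$. There are nonzero $v_0,\dots,v_{2m}\in\mathbb R^2$ with $v_0=(1,0)$ and $v_{2m}=\gamma v_0$, $\gamma\ge e^{\omega/4}$, such that*
$$\langle v_{i-1}-v_i,\operatorname{diag}(g,1)v_i\rangle>0\tag{9}$$
*whenever $1\le i\le m$ and $g\ge g_+$, or $i>m$ and $0<g\le g_-$.*

*Proof.* Put $\beta=\pi/(2m)$ and
$$v_i=\sqrt{g_+}\,e^{-i\beta^2}\big(|\cos i\beta|/\sqrt{g_\pm},\ \sin i\beta\big),$$
using $g_+$ for $i\le m$ and $g_-$ for $i>m$. Then $\log\gamma\ge\omega/2-5/m\ge\omega/4$.

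At $g=g_\pm$, the left side of (9) is a positive multiple of $\cos\beta-e^{-\beta^2}>0$. It is also affine in $g$. For $i\le m$ its slope is nonnegative, because the first coordinate is nonnegative and decreasing. For $i>m$ its value at $g=0$ is nonnegative, because the second coordinate is nonnegative and decreasing. ∎

We call $2m$ increasing indices of a chain a *pump of strength $\omega$* if, in a fixed basis, the forms $\Gamma'(\xi_j)$ at these indices satisfy the respective inequalities (9). Let $\eta_j$ run through a multiple of $v_1,\dots,v_{2m}$ at these indices and stay constant at the others. Then $P$ successive pumps give an admissible sequence with
$$\|\eta_n\|\ge e^{P\omega/4}\|\eta_0\|.\tag{10}$$

**Lemma 8.** *In the plane, let $J$ be the rotation by $\pi/2$, let $r=n^{-1/2}$, and put $E_p(\xi)=D(p,\Gamma\xi)$. For large $n$, the mapping*
$$\xi\mapsto\xi+(r^2I-rJ)(\Gamma\xi-p)$$
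*has a bi-Lipschitz inverse $\Psi$. With positive constants $c,M$ depending only on $\sigma,\nu$:*

*(i) $E_p(\Psi\xi)\le E_p(\xi)\le(1+Mr^2)E_p(\Psi\xi)$;*

*(ii) $|A|\le|\Psi^{-1}A|\le(1+Mr^2)|A|$ for measurable $A$, where $|\cdot|$ denotes area;*

*(iii) for $\xi\ne K'p$, $\Psi$ increases the argument of $\xi-K'p$ by an angle in $[cr,Mr]$;*

*(iv) for $\xi_0\ne K'p$, the points $x_j=\Gamma\Psi^j\xi_0$ form a chain anchored at $p$, with $\|w_j\|\le2r\|x_j-p\|$.*

*Proof.* The mapping differs from $I$ by a mapping with Lipschitz constant $O(r)$, so it is invertible. We have $w_j=(r^2I-rJ)(x_j-p)$. This gives (iv), and (i) follows from (4). Since $\Gamma'$ is symmetric, the Jacobian of $\Psi^{-1}$ equals
$$1+r^2\operatorname{tr}\Gamma'+(r^2+r^4)\det\Gamma'$$
almost everywhere, which gives (ii). Finally, with $u_j=\xi_j-K'p$,
$$\det(u_{j-1},u_j)=r\langle u_j,x_j-p\rangle+O(r^2\|u_j\|^2)\asymp r\|u_j\|^2,$$
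while $\|u_j-u_{j-1}\|=O(r\|u_j\|)$. This gives (iii). ∎

## 3. Growth Theorem

**Theorem 9.** *Let $K$ be a kernel and $B$ a ball.*

*(a) Every resolvent satisfies $\operatorname{Lip}(S^n)\le(\nu/\sigma)q^{n-1}$ on $H$.*

*(b) Suppose that $K''$ exists and is $\alpha$-Hölder on bounded sets, where $0<\alpha\le1$. Then there is $M$ such that, for all $n\ge2$,*
$$\log L_n(K,B)\le Mn^{\frac1{1+\alpha}},\qquad
\log L^0_n(K,B)\le\begin{cases}Mn^{\frac{1-\alpha}{1+\alpha}},&\alpha<1,\\ M\sqrt{\log n},&\alpha=1.\end{cases}$$
*The constant depends only on $\sigma,\nu,\alpha$, the radius of $B$ and the Hölder constants of $K''$, and not on the dimension.*

*Proof.* For two orbits $\{x_j\}$ and $\{y_j\}$, put $d_j=x_j-y_j$ and $\eta_j=K'x_j-K'y_j$. By (5),
$$\langle\eta_j,d_j\rangle\le\langle\eta_{j-1},d_j\rangle.\tag{11}$$
Lemma 2 gives $\|\eta_j\|\le q\|\eta_{j-1}\|$. Also $\sigma\|d_n\|\le\|\eta_{n-1}\|$ and $\|\eta_0\|\le\nu\|d_0\|$. This proves (a). We prove (b) in four steps.

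*Step 1. We linearize (11).* Let $x_0$, $y_0$ and a solution lie in $B$. By Lemma 3, both orbits remain in a bounded set determined by $B,\sigma,\nu$. The derivative $\Gamma'=(K''\circ\Gamma)^{-1}$ is $\alpha$-Hölder on bounded sets. We have $d_j=G_j\eta_j$, where
$$G_j=\int_0^1\Gamma'(K'y_j+t\eta_j)\,dt,\qquad \nu^{-1}I\le G_j\le\sigma^{-1}I .$$
Put
$$s_j=\sum_{i=1}^j\big(\|x_i-x_{i-1}\|+\|y_i-y_{i-1}\|\big).$$
Then $\|G_i-G_j\|\le L|s_i-s_j|^\alpha$, with $L$ independent of the problem.

*Step 2. Measuring a step in a nearby norm costs only a second-order factor.* Let $\hat G_j$ be any self-adjoint operators between $\nu^{-1}I$ and $\sigma^{-1}I$. Write
$$\langle u,v\rangle_j=\langle\hat G_ju,v\rangle,\qquad\varepsilon_j=\nu\|G_j-\hat G_j\|.$$
The operator $A=\hat G_j^{-1}G_j$ is self-adjoint for $\langle\cdot,\cdot\rangle_j$, with spectrum in $[(1+\varepsilon_j)^{-1},1+\varepsilon_j]$. Inequality (11) says that $\langle\eta_j,A\eta_j\rangle_j\le\langle\eta_{j-1},A\eta_j\rangle_j$. Lemma 2, applied to the quadratic form of $A$, gives
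$$\|\eta_j\|_j\le\tfrac12\Big(1+\varepsilon_j+\frac1{1+\varepsilon_j}\Big)\|\eta_{j-1}\|_j\le\big(1+\tfrac12\varepsilon_j^2\big)\|\eta_{j-1}\|_j .$$
Moreover, $\|u\|_j^2\le(1+\nu\|\hat G_j-\hat G_{j-1}\|)\|u\|_{j-1}^2$. Therefore
$$\|d_n\|\le\Big(\frac\nu\sigma\Big)^{3/2}\exp\Big(\frac{\nu^2}2\sum_{j=1}^n\|G_j-\hat G_j\|^2+\frac\nu2\sum_{j=1}^n\|\hat G_j-\hat G_{j-1}\|\Big)\|d_0\|.\tag{12}$$

*Step 3. We choose the norms.* We may assume that $s_n>0$. For $h>0$, let $a(j)$ be the least $i$ with $\lfloor s_i/h\rfloor=\lfloor s_j/h\rfloor$, and take $\hat G_j=G_{a(j)}$.

The first sum in (12) is at most $L^2nh^{2\alpha}$. The index $a(j)$ changes at most $s_n/h$ times, and the increments of $s_{a(j)}$ total at most $s_n$. By Hölder's inequality, the second sum is at most $Ls_nh^{\alpha-1}$. The choice $h^{1+\alpha}=s_n/n$ yields
$$\|d_n\|\le\exp\Big(M+Mn^{\frac{1-\alpha}{1+\alpha}}s_n^{\frac{2\alpha}{1+\alpha}}\Big)\|d_0\|.\tag{13}$$

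*Step 4. We estimate the lengths.* By (6), $s_n=O(\sqrt n)$, which gives the bound for $L_n$.

Now let $\Theta=0$. By (7) and the Cauchy–Schwarz inequality, $s_n=O(\sqrt{\log n})$ and $s_{2j}-s_j=O(1)$. The first estimate settles $\alpha=1$. For $\alpha<1$, apply (13) separately on each dyadic block of indices and sum the resulting geometric series. ∎

## 4. Rigidity Theorem

The next result requires no smoothness beyond the definition of a kernel.

**Theorem 10.** *Let $\dim H\ge2$, and let $K$ be a kernel that is not quadratic on the ball $B$.*

*(a) There is $c>0$ such that $L_n(K,B)\ge e^{c\sqrt n}$ for all large $n$.*

*(b) For every positive sequence $\varepsilon_n\to0$, there is a single problem with a solution in $B$ such that $\operatorname{Lip}(S_1^n|_B)\ge e^{\varepsilon_n\sqrt n}$ for infinitely many $n$.*

*Proof. Step 1. We reduce to the plane.* Suppose that $K$ were quadratic on every plane section through the center of $B$. After subtracting its affine part at the center, we would obtain a homogeneous function satisfying the parallelogram law, hence a quadratic form. So there is a plane $C$ through the center such that $K$ is not quadratic on $C\cap B$. We work in this plane.

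Let $\Sigma$ be the set of points of the open disc $C\cap\operatorname{int}B$ having no neighborhood on which $K$ is quadratic. It is nonempty because the disc is connected. It has no isolated points because punctured discs are connected.

By Rademacher's theorem, the matrix function $f=\Gamma'/\operatorname{tr}\Gamma'$ is defined almost everywhere. Fix $\rho>0$. Call $p$ *good* if $f$ does not agree almost everywhere on $\{E_p<\rho\}$ with a function of $E_p$.

*Step 2. Good points are dense in $\Sigma$.* Suppose that $p_0\in\Sigma$ is not good, so that $f=h(E_{p_0})$ almost everywhere near $K'p_0$. Take any $p\in\Sigma\setminus\{p_0\}$ with $E_p(K'p_0)<\rho$, and suppose that $p$ is not good either. Then $f$ is also a function of $E_p$ on some set $\{E_{p_0}<\rho'\}$, where $0<\rho'<\rho$.

The gradients of $E_{p_0}$ and $E_p$ are $\Gamma\xi-p_0$ and $\Gamma\xi-p$. Each curve $\{E_{p_0}=e\}$, $0<e<\rho'$, contains a point at which $\Gamma\xi$ is off the line through $p_0$ and $p$. Near that point, $(E_{p_0},E_p)$ are $C^1$ coordinates. By Fubini's theorem, $h$ is almost everywhere constant near $e$. Hence $f$ is almost everywhere constant on $\{E_{p_0}<\rho'\}$.

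After a linear change of variables, $(K^*)''=\mu(\xi)I$ on this set. In the sense of distributions,
$$\partial_1\mu=\partial_2(\partial_1\partial_2K^*)=0,\qquad\partial_2\mu=\partial_1(\partial_1\partial_2K^*)=0 .$$
Thus $K$ is quadratic near $p_0$, a contradiction.

*Step 3. A good point $p$ anchors chains with at least $c\sqrt n$ pumps.* Let $U=\{E_p<\rho\}$, and let $\Phi_t$ be the flow of the Lipschitz field $J(\Gamma\xi-p)$. Each level curve of $E_p$ is one periodic orbit of this flow.

There is $t_0>0$ such that $f\circ\Phi_{t_0}\ne f$ on a subset of $U$ of positive area. Otherwise, by Fubini's theorem, $f$ would agree almost everywhere with its time average over the orbit, which is a function of $E_p$.

Choose $(G_+,G_-)$ with $G_+\ne G_-$ in the essential range of $(f,f\circ\Phi_{t_0})$ on $U$. These matrices are positive definite with trace one, so they are not proportional. In a suitable basis, their quadratic forms are positive multiples of $\operatorname{diag}(g_\pm,1)$ with $g_+>g_-$.

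Apply Lemma 7. Its finitely many strict inequalities persist on neighborhoods $O_\pm$ of $G_\pm$. Put $A_\pm=f^{-1}(O_\pm)$. Then $m$ visits to $A_+$ followed by $m$ visits to $A_-$ form a pump, and
$$2\tau:=|U\cap A_+\cap\Phi_{t_0}^{-1}A_-|>0 .$$

Take $\Psi$ from Lemma 8 and put $l=\lceil t_0\sqrt n\,\rceil$. Since $\Psi$ is an Euler step for $\Phi$ up to an error $O(r^2)$, we have $\Psi^l\to\Phi_{t_0}$ uniformly on $U$ as $n\to\infty$. These mappings send $U$ into itself and distort area by bounded factors. Approximating $1_{A_-\cap U}$ in $L^1$ by continuous functions, we conclude that
$$Z=U\cap A_+\cap\Psi^{-l}A_-$$
has area at least $\tau$ for large $n$.

By Lemma 8(i) and (ii), every $\Psi^{-j}Z$ with $j\le n$ has area at least $\tau$ and lies in $U'=\{E_p<e^M\rho\}$. Let $j$ range over the positive multiples of $l+1$ with $j+l\le n$. Their number is of order $\sqrt n$. By averaging, some $\xi_0\in U'\setminus\{K'p\}$ belongs to at least the fraction $\tau/|U'|$ of these sets.

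The orbit of $\xi_0$ stays in $U'$ and visits $A_+$ and $A_-$ alternately at least $c'\sqrt n$ times. Every $2m$ such pairs of visits contain a pump. This proves the claim.

To obtain (a), fix $p_0\in\Sigma$, take $\rho$ small, and choose a good point near $p_0$. The chains then lie in $\operatorname{int}B$, and (8) and (10) apply.

*Step 4. We combine infinitely many chains.* Suppose that we have a finite monotone set $\mathcal G_k$ and a point $p_k\in\Sigma$ such that
$$\langle w,x-p_k\rangle>0,\qquad\forall(x,w)\in\mathcal G_k.\tag{14}$$
We start with $\mathcal G_0=\emptyset$. Choose $\delta\in(0,1)$ so that every pair $(x',w')$ with $\|x'-p_k\|<\delta$ and $\|w'\|<\delta$ has $x'\in B$ and is strictly monotonically related to $\mathcal G_k$.

Apply Steps 2 and 3 with $\rho$ small. We obtain $p_{k+1}\in\Sigma$ and, for all large $n$, chains anchored at $p_{k+1}$ whose points and anchor lie within $\delta$ of $p_k$. They satisfy $\|w_j\|<\delta$ and have admissible sequences with gain at least $e^{c_k\sqrt n}$.

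Choose $n=n_k>k$ so large that the two orbits of Lemma 6 separate by a factor at least $e^{\varepsilon_n\sqrt n}$. For small $t$, both orbits obey the same bounds by $\delta$. Adding their pairs, but not the anchor, to $\mathcal G_k$ gives a monotone set $\mathcal G_{k+1}$ satisfying (14) at $p_{k+1}$.

The union of the $\mathcal G_k$ is bounded and monotone. By (14), it remains monotone when we add $(p_\infty,0)$, where $p_\infty\in B$ is a cluster point of $\{p_k\}$. Lemma 4 now gives (b). ∎

**Corollary 11.** *Let $\dim H\ge2$, let $K$ be a kernel, and regard resolvents as self-mappings of $H$.*

*(i) All resolvents are uniformly Lipschitzian if and only if $K$ is quadratic.*

*(ii) All resolvents are asymptotically strict pseudocontractive in the intermediate sense if and only if $K'=cI+b$ for some $c>0$ and $b\in H$. In that case they are all firmly nonexpansive.*

*Proof.* For quadratic $K$, (5) makes $S$ nonexpansive in the norm defined by $K''$, so $\operatorname{Lip}(S^n)\le\sqrt{\nu/\sigma}$. The converse is Theorem 10(b) with $\varepsilon_n=n^{-1/4}$.

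For (ii), fix $x\ne y$, and take $\Theta=\varphi=0$ on the hyperplane $C$ through $y$ orthogonal to $K'x-K'y$. Then $S^nx=y$, and $S$ fixes $C$ pointwise. Letting $n\to\infty$ in (3) gives
$$2\langle x-y,z-y\rangle\le(1+k)\|x-y\|^2,\qquad\forall z\in C.$$
Hence $K'x-K'y=c(x,y)(x-y)$ for a scalar $c(x,y)$. These scalars agree on the sides of every nondegenerate triangle, so they are constant. Conversely, if $K'=cI+b$, then (5) is firm nonexpansiveness. ∎

## 5. Sharpness Theorem

Theorem 10 shows that the order $\sqrt n$ in Theorem 9 is exact for every kernel with Lipschitz second derivative that is not quadratic on $B$. We now treat the other bounds.

**Theorem 12.** *Let $B$ be a ball centered at the origin.*

*(a) For $0<\sigma\le\nu$, there is a kernel on $\mathbb R^2$ with these constants such that $L_n=L_n^0=(\nu/\sigma)q^{n-1}$ for every $n$.*

*(b) For $0<\alpha<1$, there is a kernel on $\mathbb R^2$ with $\alpha$-Hölder second derivative such that, as $n\to\infty$,*
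$$\log L_n\asymp n^{\frac1{1+\alpha}},\qquad\log L_n^0\asymp n^{\frac{1-\alpha}{1+\alpha}} .$$

*(c) There is a kernel on $\ell^2$ with Lipschitz second derivative such that $\log L_n^0\asymp\sqrt{\log n}$ as $n\to\infty$.*

*Proof.* Only the lower bounds remain to be proved.

*Step 1. Proof of (a).* Choose a measurable $A\subset\mathbb R$ such that both $A$ and its complement have positive measure in every interval. Let $k'$ be an indefinite integral of $\sigma1_A+\nu1_{A^c}$, and put $K(x)=k(x^{(1)})+k(x^{(2)})$. Each diagonal matrix with entries in $\{\sigma,\nu\}$ occurs as $K''$ on a dense set.

Perturb any convex chain in $\operatorname{int}B$ so that $K''(x_0)=\nu I$ and $K''(x_n)=\sigma I$. For $0<j<n$, arrange that $K''(x_j)$ is $\operatorname{diag}(\nu,\sigma)$ for odd $j$ and $\operatorname{diag}(\sigma,\nu)$ for even $j$. For $j<n$, put
$$\eta_j=q^j(\sqrt\sigma,\sqrt\nu)\quad(j\text{ even}),\qquad\eta_j=q^j(\sqrt\nu,\sqrt\sigma)\quad(j\text{ odd}),$$
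and let $\eta_n=\eta_{n-1}$. For $0<j<n$, both $\langle\eta_{j-1},\Gamma'(\xi_j)\eta_j\rangle$ and $\langle\eta_j,\Gamma'(\xi_j)\eta_j\rangle$ equal $2q^{2j}$. So the sequence is admissible. In Lemma 6, as $t\to0$,
$$\frac{\|y_n-x_n\|}{\|y_0-x_0\|}\to\lambda^n\frac\nu\sigma q^{n-1}.$$
Letting $\lambda\to1$ proves (a).

In the other two parts, we define $K$ by
$$\Gamma(\xi)=\Big(\int_0^{\xi^{(1)}}g,\ \xi^{(2)},\ \xi^{(3)},\dots\Big),\tag{15}$$
where $g$ is continuous and lies between two positive constants. Then $\Gamma'=\operatorname{diag}(g(\xi^{(1)}),1,\dots)$, and $K''$ inherits the Hölder exponent of $g$.

*Step 2. Proof of (b).* Take $g=e^W$, where
$$W(s)=\sum_{i\ge1}b^{-\alpha i}\cos(b^is)$$
is the $\alpha$-Hölder Weierstrass function. Let $h=b^{-l}$ with $l\ge1$, and let $s_0\in2\pi h\mathbb Z$. Put
$$I_+=[s_0,s_0+h],\qquad I_-=I_++\pi h .$$
Separating the $l$th term from the lower and higher terms gives
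$$\min_{I_+}W-\max_{I_-}W\ge\Big(2\cos1-\frac5{b^{1-\alpha}-1}-\frac2{b^\alpha-1}\Big)h^\alpha\ge h^\alpha,$$
once $b$ is fixed large enough.

Suppose that $\xi_j^{(1)}$ crosses a fixed interval from left to right in steps of size at most $\theta$, with $\theta$ small. Choose the least $h=b^{-l}$ with $h^{1+\alpha}\ge21\theta$. Then $m=\lceil20h^{-\alpha}\rceil$ satisfies $m\theta\le h$. In each period contained in the interval, the first-passage times of the levels spaced by $\theta$ supply $m$ visits to $I_+$ followed by $m$ visits to $I_-$. These form a pump of strength $h^\alpha$. By (10), each crossing contributes at least
$$ch^{\alpha-1}\asymp\theta^{-\frac{1-\alpha}{1+\alpha}}\tag{16}$$
to $\log(\|\eta_n\|/\|\eta_0\|)$.

For $L_n^0$, take $\varphi=K/n$ and $\xi_0=(-a,0)$, with $a>0$ small and fixed. The convex chain $\xi_j=(1+1/n)^{-j}\xi_0$ crosses $[-a,-a/2]$ with $\theta=a/n$. Now (16) and (8) give the required bound.

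For $L_n$, use Lemma 8 with $p=0$ and the same $\xi_0$. The orbit stays in a fixed annulus and makes at least $c\sqrt n$ turns, with $\theta\asymp n^{-1/2}$. Each turn gives a crossing of a fixed interval. The resulting exponent of $n$ is
$$\frac12+\frac{1-\alpha}{2(1+\alpha)}=\frac1{1+\alpha}.$$

*Step 3. Proof of (c).* Take $g(s)=(3+\sin s)/4$. Put $d=\lfloor\log_{10}(n/2)\rfloor$ and $a=c_0/\sqrt d$. Let $C$ be the span of the basis vectors $e_1,\dots,e_{d+3}$, and set
$$u_i=(-1)^{i+1}e_1+2e_{i+2}+2e_{i+3},\qquad1\le i\le d.$$
Let $\xi(0)=0$ and $\dot\xi=au_i$ on *stage $i$*, the interval $[i-1,i]$. Put $x(t)=\Gamma\xi(t)$. The coordinate $\xi^{(1)}$ oscillates between $0$ and $a$, and $0\le x^{(1)}\le a$. Since $\|x(t)\|\le a(1+4\sqrt{d+1})$, the path lies in $\operatorname{int}B$ for small $c_0$.

Choose affine functions $\ell_i$ with gradients $-a10^{-i}u_i$. Fix their constants so that the function $\psi$, equal to $\ell_i(x(t))$ on stage $i$, is continuous and $\psi(d)=0$. Put $\kappa_i=a^210^{-i}$.

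On stage $i$, the function $\ell_i(x(t))$ decreases at a rate in $[8\kappa_i,9\kappa_i]$. On stages $i\pm1$, it decreases at a rate in $[3\kappa_i,4\kappa_i]$. On all other stages, its derivative is $(-1)^ia10^{-i}\dot x^{(1)}$. In particular, $\psi\ge0$ and $\psi(i)\le\kappa_i$.

We claim that $\ell_i(x(t))\le\psi(t)$ for all $t$. Before stage $i$, $\psi$ decreases faster than $\ell_i$, and the two agree at $t=i-1$. On stage $i+1$, $\psi$ decreases more slowly than $\ell_i$, and the two agree at $t=i$. Afterwards,
$$\ell_i(x(t))\le\kappa_i-3\kappa_i+\kappa_i<0 .$$

Thus $\varphi=\max(0,\ell_1,\dots,\ell_d)$ has the subgradient $-a10^{-i}u_i$ throughout stage $i$, and is minimized at $p=x(d)$. Its resolvent orbit from $0$ traverses stage $i$ in $10^i$ equal steps of $\xi$. The total number of steps is at most $n$.

Replace $\varphi$ by its Moreau envelope with parameter $\varepsilon$, plus $\varepsilon\|\cdot-p\|^2$. The new function is differentiable and strictly convex with minimizer $p$. Its orbit of length $n$ is therefore a convex chain, and it tends to the old orbit as $\varepsilon\to0$.

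For small $\varepsilon$ and each odd $i\in(d/2,d)$, stage $i$ contains at least $10^i/5$ points with $\xi^{(1)}>3a/4$. Stage $i+1$ contains as many with $\xi^{(1)}<a/4$. Since $\log\big(g(3a/4)/g(a/4)\big)\asymp a$, a pump of strength comparable to $a$ needs only $O(\sqrt d)$ points. For large $d$ we obtain at least $d/5$ pumps, so
$$\log L_n^0\ge cad-\log(\nu/\sigma)\ge c'\sqrt{\log n}.\qquad∎$$

**Remark 13.** The scope of these results is as follows.

(i) The kernels of Theorem 12 satisfy the weak upper semicontinuity condition of [1], since $K'-I$ is continuous and involves only finitely many coordinates. All problems constructed above satisfy its coercivity condition, by monotonicity and the strong convexity of $K$.

(ii) Theorem 9(a) and the bound for $L_n$ use only (5) and a common fixed point. They remain valid when $r$ and the problem change at every step, provided that the problems share a solution in $B$.

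(iii) The restriction $\dim H\ge2$ is necessary. On the line, (11) gives $|\eta_j|\le|\eta_{j-1}|$, so $\operatorname{Lip}(S^n)\le\nu/\sigma$ for every kernel.

(iv) The lower bounds concern nearby starting points. In Theorems 10(a) and 12, the problem depends on $n$. We do not claim that $\sqrt{\log n}$ is sharp in a fixed finite dimension.

Finally, the growth $e^{c\sqrt n}$ already occurs for one linear problem and one smooth kernel, with the customary choice $r=n^{-1/2}$.

**Example 14.** Regard $H=\mathbb C^2$ as a real space, and let $C=H$, $\varphi=0$ and $\Theta(x,y)=\langle Fx,y-x\rangle$. Take
$$F(z,w)=(2iz,iw),\qquad K(z,w)=\tfrac12|z|^2+\tfrac12|w|^2+\tfrac\varepsilon2\chi(z,w)\operatorname{Re}(\bar zw^2).$$
Here $\chi$ is smooth, compactly supported and equal to $1$ on the ball of radius $2$. The number $\varepsilon\in(0,\frac12)$ is small enough to make $K$ a kernel.

The orbit of $(1,0)$ is $(z_j,0)$, where
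$$z_j=(1+2ir)^{-j}=|z_j|e^{-2ij\phi},\qquad\tan2\phi=2r .$$
For $j\le n$, we have $a_j:=\varepsilon|z_j|\in[\varepsilon e^{-2},\varepsilon]$. A tangent vector $(0,e^{-ij\phi}u_j)$ along this orbit evolves by
$$(1+ir)u_j+a_j\bar u_j=e^{i\phi}(u_{j-1}+a_{j-1}\bar u_{j-1}).$$
Write $u_j=s_j+it_j$. Up to errors $O(r^2|u_{j-1}|)$,
$$s_j-s_{j-1}=\frac{ra_j}{1+a_j}\,t_{j-1},\qquad t_j-t_{j-1}=\frac{ra_j}{1-a_j}\,s_{j-1}.$$
For large $n$, it follows that
$$s_jt_j-s_{j-1}t_{j-1}\ge cr|u_{j-1}|^2\ge2cr\,s_{j-1}t_{j-1}.$$
Starting from $u_0=1+i$, we get $|u_n|^2\ge2(1+2cr)^n$. Hence the derivative of $S_r^n$ at $(1,0)$ has norm at least $e^{c'\sqrt n}$. By Theorem 9, this order is exact.

## References

[1] The source paper, on composite shrinking projection algorithms for systems of generalized equilibria with constraints, *Abstract and Applied Analysis*.

[2] L.-C. Ceng and J.-C. Yao, "A hybrid iterative scheme for mixed equilibrium problems and fixed point problems," *J. Comput. Appl. Math.* 214, 2008.

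[3] J. Eckstein, "Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming," *Math. Oper. Res.* 18, 1993.

[4] G. Chen and M. Teboulle, "Convergence analysis of a proximal-like minimization algorithm using Bregman functions," *SIAM J. Optim.* 3, 1993.

[5] H. H. Bauschke, X. Wang, and L. Yao, "General resolvents for monotone operators: characterization and extension," arXiv:0810.3905.

[6] D. R. Sahu, H.-K. Xu, and J.-C. Yao, "Asymptotically strict pseudocontractive mappings in the intermediate sense," *Nonlinear Anal.* 70, 2009.

[7] S. Ohta and K.-T. Sturm, "Non-contraction of heat flow on Minkowski spaces," *Arch. Ration. Mech. Anal.* 204, 2012.

[8] H. Asi, V. Feldman, T. Koren, and K. Talwar, "Private stochastic convex optimization: optimal rates in $\ell_1$ geometry," *ICML*, 2021.

[9] Y. Sato, E. Akiyama, and J. D. Farmer, "Chaos in learning a simple two-person game," *Proc. Natl. Acad. Sci. USA* 99, 2002.

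[10] Y. K. Cheung and G. Piliouras, "Vortices instead of equilibria in minmax optimization," *COLT*, 2019.

[11] S. Vansover-Hager et al., "Mirror descent beyond Euclidean stability: an exponential separation in initialization sensitivity," preprint, 2026 (cited from memory).

[12] F. Colombini, E. De Giorgi, and S. Spagnolo, "Sur les équations hyperboliques avec des coefficients qui ne dépendent que du temps," *Ann. Scuola Norm. Sup. Pisa* 6, 1979.

[13] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.* 161, 2017.

[14] E. Kopecká and A. Paszkiewicz, "Strange products of projections," *Israel J. Math.* 219, 2017.

[15] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[16] H. Debrunner and P. Flor, "Ein Erweiterungssatz für monotone Mengen," *Arch. Math.* 15, 1964.
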